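# Quasi-polynomial gain elimination for rational Leontief substitution feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that input bits switch the columns of a Leontief substitution system on and off. If the system is gainfree, deciding its feasibility is Horn clause inference. If it has gain cycles, feasibility depends on spectral radii. We show that gain can nevertheless be eliminated. From any system with rational data of encoding length $S$ we construct, in time $S^{O(\log S)}$, an acyclic system with unit weights that is feasible for exactly the same inputs. Thus feasibility has monotone Boolean circuits of quasi-polynomial size. The same holds for comparing the optimal cost with a threshold, provided the dual of the unrestricted problem is feasible. This covers discounted Markov decision processes whose discount factor is written in binary. As a consequence, a switched rational Leontief substitution system that recognizes bipartite perfect matching must have encoding length $2^{n^{\Omega(1)}}$.

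*Key words:* Leontief matrices, directed hypergraphs, Horn clauses, Markov decision processes, monotone circuits.

## Introduction

A matrix is *pre-Leontief* when no column has two positive entries. If also $b\ge0$, we call $Ax=b$, $x\ge0$ a *Leontief substitution system* (see Veinott, 1968). Jeroslow, Martin, Rardin and Wang (1992) read such a system as a flow problem on a directed hypergraph. They call it *gainfree* when the tail weights around every directed cycle have product at least one.

Their results imply that the weights of a gainfree system are irrelevant to its feasibility. Each hyperarc acts as a Horn clause, and a demand can be met exactly when its vertex can be derived. They use this to represent any polynomial-time language by hypergraphs in which the input bits switch hyperarcs on and off. Kimura and Makino (2023) have since given a certifying algorithm for the gainfree case.

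Gain breaks this correspondence. If half a unit of each of two goods makes a unit of the other, both can be produced although neither can be derived. In general the question is whether some choice of hyperarcs has spectral radius below one, and the margin can be exponentially small. Successive approximation (Koehler, Whinston and Wright, 1975) can then need exponentially many rounds. Discounted Markov decision processes are the best known example. It is natural to expect that systems with gain express far more than gainfree ones.

We prove that, for rational data, the difference is at most quasi-polynomial. **Every switched Leontief substitution system of encoding length $S$ is feasible for the same inputs as an acyclic Horn system that can be built in time $S^{O(\log S)}$** (Theorem 4.1). No assumption is made on gains, discount factors or mixing times. Listing all policies and unrolling value iteration both give exponential bounds, and we know of no earlier subexponential one.

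The closest earlier work is in monotone complexity. Beimel and Weinreb (2006) gave monotone circuits of polynomial size for a single weighted threshold, by processing the weights digit by digit. Oliveira and Pudlák (2019) studied monotone functions defined by general linear programs. These include bipartite perfect matching, which needs monotone circuits of size $2^{n^{\Omega(1)}}$ (Cavalar et al., 2025). So our theorem has no analogue for general linear programs. Hertrich and Stargalla (2026) prove exponential lower bounds in a different model, in which an acyclic system must give the optimal value for all real costs.

The proof uses the characterization of monotone circuits by games on acyclic graphs (Karchmer and Wigderson, 1990; Razborov, 1995; Sokolov, 2017). One player holds a productive policy and the other holds prices that prove infeasibility. They look for a hyperarc that only the first player has, by climbing toward the maximum of a ratio of their certificates. The difficulty is to record progress in very little memory, when the ratio varies on many scales and neither player knows it.

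We expand the ratio along a tree of logarithmic depth and keep a short window of digits for each link. When the windows prove inconsistent, the players locate a higher digit and start again there. Short tuples as a measure of progress come from the work on parity games of Calude et al. (2017) and Jurdziński and Lazić (2017). Our tree resembles the hierarchy of time scales of Freidlin and Wentzell (1984).

Section 1 sets out the model. Section 2 builds the certificates and the tree, Section 3 the digit windows, and Section 4 the game. Section 5 gives applications.

## 1. Switched hypergraph setting

Rows of $A$ are vertices and columns are hyperarcs. We scale a column $e$ with a positive entry so that this entry is $1$. Its row is the *head* of $e$, and the magnitudes $a_{ej}$ of the negative entries are the *tail weights*.

A *switched system* consists of a rational pre-Leontief matrix $A$, a rational vector $b\ge0$, and a label on each hyperarc. The label is either "permanent" or one of the variables $z_1,\dots,z_n$. For $z\in\{0,1\}^n$, a hyperarc is *available* if it is permanent or its variable equals $1$. The system *computes* the monotone function $F$ with $F(z)=1$ exactly when

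$$Ax=b,\qquad x\ge0,\qquad x_e=0\ \text{ for all unavailable } e \tag{1}$$

is feasible. We write $S$ for the encoding length of the system. "Polynomial" always means polynomial in $S$.

A *Horn system* is an acyclic switched system in which all tail weights are $1$, $b$ is a unit vector, and only tailless hyperarcs are switched. It is gainfree. It is feasible exactly when forward chaining derives the demand vertex. Up to a constant factor in size, a Horn system is therefore the same thing as a monotone Boolean circuit.

**Lemma 1.1.** (i) *If $x\ge0$ and $Ax\ge b$, then $Ax'=b$ for some $x'$ with $0\le x'\le x$.*

(ii) *In polynomial time a switched system can be replaced by one that computes the same function, in which $b$ is the unit vector at a vertex $g$ and every hyperarc has a head and at most two tails.*

**Proof.** (i) Minimize $\sum_e x'_e$ subject to $0\le x'\le x$ and $Ax'\ge b$. If a row has excess, then some hyperarc into it carries flow, because $b\ge0$. A slight decrease of that flow violates no row, a contradiction.

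(ii) By (i) we may work with $Ax\ge b$, so headless hyperarcs can be deleted. Add a vertex $g$ and a permanent hyperarc into $g$ with tail weights $b$, and move the demand to $g$. While some hyperarc has three or more tails, replace two of them by a unit tail at a new vertex. Give that vertex one permanent inbound hyperarc, having the two old tails with their old weights. □

Until Section 5 the system has this form. It has $N\ge2$ vertices, and $D=\lceil\log_2N\rceil$.

A *game* for $F$ is a finite acyclic digraph of *positions*. Each position $\omega$ carries sets $X_\omega\subseteq F^{-1}(1)$ and $Y_\omega\subseteq F^{-1}(0)$, with equality at the initial position. There are three kinds of position.

- **Primal:** $X_\omega$ is covered by the sets $X_{\omega'}$ of the successors, and $Y_\omega\subseteq Y_{\omega'}$ for every successor.
- **Dual:** the same, with $X$ and $Y$ exchanged.
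- **Terminal with label $z_i$:** $z_i=1$ on $X_\omega$ and $z_i=0$ on $Y_\omega$.

A Primal position with no successor is a *dead end*, and requires $X_\omega=\emptyset$. Dual dead ends are defined in the same way. The next lemma is the standard translation cited in the Introduction.

**Lemma 1.2.** *From the digraph of a game and the kinds and labels of its positions, one obtains in linear time a Horn system computing $F$.*

**Proof.** Take the positions as vertices. A Primal position receives one arc from each successor. A Dual position receives one hyperarc whose tails are all its successors. A terminal position receives a tailless hyperarc switched by its label. Induction from the end of the digraph shows that $\omega$ is derivable for every $z\in X_\omega$ and for no $z\in Y_\omega$. Put the demand at the initial position. □

We describe our game as a conversation. Primal holds an input in $F^{-1}(1)$ and Dual holds one in $F^{-1}(0)$. An *announcement* is a statement about the speaker's own input, whose meaning may depend on earlier announcements.

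A position lists the announcements that are retained. The sets $X_\omega$ and $Y_\omega$ consist of the inputs that make the respective player's retained announcements true. A player's move has one successor for each legal announcement, and true announcements are always legal. *Forgetting* announcements on which no retained announcement depends is a move with one successor. Both kinds of move satisfy the conditions above.

## 2. Certificates and a shallow tree

For a number $\varepsilon>0$ put $\hat a_{ej}=a_{ej}$ for $j\ne g$, and $\hat a_{eg}=a_{eg}+\varepsilon$. In Sections 2–4 the *tails* of $e$ are the vertices $j$ with $\hat a_{ej}>0$. There are at most three.

**Lemma 2.1.** *There is a polynomially bounded integer $B$, depending only on $S$, such that the following hold with $\varepsilon=2^{-B-1}$.*

(i) *If $F(z)=1$, there are a vertex set $U\ni g$, an available hyperarc $e(k)$ with head $k$ and tails in $U$ for each $k\in U$, and numbers $1\le w_k\le2^B$, such that*

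$$\sum_j\hat a_{e(k)j}\,w_j\le w_k-\tfrac12\qquad(k\in U).$$

*The digraph on $U$ that joins each $k$ to the tails of $e(k)$ is strongly connected.*

(ii) *If $F(z)=0$, there are numbers $\varepsilon\le u_k\le2^B$, one for each vertex, such that*

$$u_k\le\sum_j\hat a_{ej}u_j\qquad\text{for every available } e \text{ with head } k. \tag{2}$$

**Proof.** Choose $B$ so that every nonzero $a_{ej}$ is at least $2^{-B}$ and the bounds from Cramer's rule used below are at most $2^B$.

(i) Let $x$ be a basic feasible solution, and let $U_0$ be the set of heads of its support. By conservation, $U_0$ contains $g$ and all tails of the support. The support columns are independent and vanish outside $U_0$. Hence each $k\in U_0$ is the head of exactly one of them, say $e(k)$.

Put $T=(a_{e(k)j})_{k,j\in U_0}$. The matrix $I-T^{\mathsf T}$ is nonsingular and maps a positive vector to a nonnegative one. So the spectral radius of $T$ is at most $1$, and by the Perron–Frobenius theorem it is less than $1$. Let $w=(I-T)^{-1}\mathbf 1$. Then $1\le w_k\le 2^B$, and

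$$\sum_j\hat a_{e(k)j}w_j=w_k-1+\varepsilon w_g\le w_k-\tfrac12.$$

Let $U$ be the set of vertices reachable from $g$ in the digraph of the statement. Every hyperarc has $g$ as a tail, so the digraph on $U$ is strongly connected.

(ii) By Lemma 1.1(i) and Farkas' lemma, there is $y\ge0$ with $y_g=1$ and $y_k\le\sum_ja_{ej}y_j$ for every available $e$ with head $k$. Take an extreme such $y$, so that $y_k\le2^B$. Put $u_k=\max\{y_k,\varepsilon\}$. □

Fix one certificate for each input. The remaining objects of this section depend only on Primal's input.

Put $P_{kj}=\hat a_{e(k)j}w_j/w_k$. Row $k$ of $P$ sums to at most $1-1/(2w_k)$. Adding the deficits to the diagonal gives an irreducible stochastic matrix. Let $\pi$ be its stationary distribution, and define

$$q_{kj}=\pi_kP_{kj}\quad(j\ne k),\qquad q_{kk}=0,\qquad (Lf)_k=\sum_jq_{kj}(f_j-f_k).$$

The numbers $q_{kj}\le1$ form a circulation, so $\sum_k(Lf)_k=0$ for every $f$.

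Each nonzero $P_{kj}$ is at least $2^{-2B-1}$, and $\pi_j\ge\pi_kP_{kj}$. Put $R=(2B+1)N+D$. By strong connectivity, all $\pi_k$ and all nonzero $q_{kj}$ lie in $[2^{-R},2^R]$. So do all $w_k$ and $u_k$.

Suppose that a vector $y$ with entries at least $2^{-R}$ satisfies inequality (2) for $e(k)$. Put $\rho_j=y_j/w_j$. Then $\rho_k\le\sum_jP_{kj}\rho_j$, and therefore

$$(L\rho)_k\ge\frac{\pi_k\rho_k}{2w_k}\ge2^{-4R-1}. \tag{3}$$

This cannot hold at a vertex that maximizes $\rho$, which is why the players will climb.

For a rooted tree on $U$, let $p(v)$ be the parent of $v$. Let $\Gamma(k)$ be the set of non-root vertices on the path from $k$ to the root.

**Lemma 2.2.** *There are a rooted tree on $U$ with $|\Gamma(k)|\le D$ for all $k$, and powers of two $\lambda_v\in[2^{-R},1]$ for its non-root vertices, with the following properties.*

(i) *The vertices $v$ and $p(v)$ are joined by a path of fewer than $N$ pairs $\{i,j\}$, each with $\max\{q_{ij},q_{ji}\}>\lambda_v/2$.*

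(ii) *Let $k\in U$. Suppose that $|\lambda_v(f_v-f_{p(v)})-s_v|\le\delta$ for every $v$ in $\Gamma(k)$ or in $\Gamma(j)$ for a tail $j$ of $e(k)$. Then $\tilde f_i=\sum_{v\in\Gamma(i)}s_v/\lambda_v$ satisfies*

$$|(Lf)_k-(L\tilde f)_k|\le6D\delta.$$

**Proof.** Give the pair $\{i,j\}$ the weight $\max\{q_{ij},q_{ji}\}$. Starting from one-vertex trees, scan the pairs of positive weight in decreasing order. When a pair joins two different trees, make the root $v$ of the smaller tree a child of the root of the larger. Let $\lambda_v$ be the least power of two that is at least the weight of the pair.

The depth of a vertex increases only when the size of its tree at least doubles, so the final depth is at most $D$. The vertex set of each tree is connected by pairs already scanned, which gives (i).

If $q_{kj}>0$, then $k$ and $j$ lie in one tree once $\{k,j\}$ has been scanned. Hence $\lambda_v\ge q_{kj}$ for every $v$ in the symmetric difference of $\Gamma(k)$ and $\Gamma(j)$. Both $f_j-f_k$ and $\tilde f_j-\tilde f_k$ are signed sums over this set, which has at most $2D$ elements. After multiplication by $q_{kj}$ the two sums differ by at most $2D\delta$. Adding over at most three tails proves (ii). □

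Put $\eta=18D+1$ and $G=2N^2\eta+1$.

**Lemma 2.3.** *For each $o\in U$ there are integers $\gamma_v$ with $|\gamma_v|\le G$ such that $H_k=\sum_{v\in\Gamma(k)}\gamma_v/\lambda_v$ satisfies $(LH)_k>12D$ for all $k\ne o$.*

**Proof.** By irreducibility there is $h$ with $h_o=0$ and $(Lh)_k=\eta$ for all $k\ne o$. The entries of $Lh$ sum to zero, so any partial sum of them has absolute value at most $N\eta$. We claim that

$$q_{ij}\,|h_j-h_i|\le N\eta\qquad\text{for all } i,j. \tag{4}$$

Replacing $h$ by $-h$ if necessary, assume $h_j>h_i$. Put $Z=\{k:h_k>h_i\}$ and $f_k=\max\{h_k-h_i,0\}$. The numbers

$$E_{kl}=f_l-f_k-\mathbf 1_Z(k)(h_l-h_k)$$

are nonnegative, and $E_{ij}=h_j-h_i$. Also

$$\sum_{k,l}q_{kl}E_{kl}=\sum_k(Lf)_k-\sum_{k\in Z}(Lh)_k\le N\eta.$$

This proves (4).

By (4) and Lemma 2.2(i), $\lambda_v|h_v-h_{p(v)}|\le2N^2\eta$. Set $\gamma_v=\lfloor\lambda_v(h_v-h_{p(v)})\rfloor$. Lemma 2.2(ii) with $\delta=1$ gives $(LH)_k\ge\eta-6D>12D$ for $k\ne o$. □

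We call $o$ the *barrier* and the $\gamma_v$ its *corrections*. Their range is polynomial even though the $\lambda_v$ may differ by exponential factors.

## 3. Records and digit windows

Let $M=2^\mu$ be the least power of two greater than $16G$. For an integer $s$, let $\langle s\rangle$ be its residue modulo $M$ in $[-M/2,M/2)$.

A *rounded number* has the form $m2^i$ with integers $i$ and $M\le m<2M$. For $y>0$, let $\bar y$ be the largest rounded number not exceeding $y$. Thus $\bar y\le y\le(1+1/M)\bar y$.

A *level* is an integer $\ell$ with $\ell_0\le\ell<\ell_1$, where

$$\ell_0=-4R-2-\lceil\log_2(12D)\rceil,\qquad \ell_1=4R+1.$$

At a level above $\ell_0$ a barrier is also specified. At level $\ell_0$ there is none, and all corrections are zero.

The *record* of a vertex $k$ consists of the following announcements.

1. Primal states that $k\in U$ and gives the tree path from $k$ to the root. For each $v\in\Gamma(k)$, Primal gives $\lambda_v$, $\bar w_v$ and $\gamma_v$.
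2. Dual gives $\bar u_v$ for every vertex of the path, including the root.
3. For $v\in\Gamma(k)$ put $\kappa_v=\lambda_v\bar u_{p(v)}/\bar w_v$. Primal gives the residue modulo $M$ of the first of the following integers, and Dual gives that of the second:

$$\alpha_v^\ell=\Big\lfloor2^{-\ell}\kappa_v\frac{w_v}{w_{p(v)}}\Big\rfloor,\qquad \beta_v^\ell=\Big\lfloor2^{-\ell}\kappa_v\frac{u_v}{u_{p(v)}}\Big\rfloor. \tag{5}$$

To be legal, the announced values must lie in the ranges established above, and the retained paths must fit into one rooted tree of depth at most $D$. An item that is still retained is not announced again.

Each item has polynomially many legal values, so a record has $O(\log^2S)$ bits. For all legal values the integers (5) lie in $[0,2^{\ell_1-\ell})$.

A record determines the *readings* $t_v$ and the *height* of $k$:

$$t_v=\langle\beta_v^\ell-\alpha_v^\ell\rangle,\qquad Q(k)=\sum_{v\in\Gamma(k)}\frac{t_v+\gamma_v}{\lambda_v}. \tag{6}$$

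If $t_v=\beta_v^\ell-\alpha_v^\ell$, then $t_v$ approximates a scaled difference of $u/w$ across the link at $v$. The record does not guarantee this equality. The next lemma shows that whenever climbing stops, a small computation exposes a failure of it.

Let $e$ be a hyperarc with head $k$, and suppose that $k$ and the tails of $e$ have records. Let $W$ be the set of vertices in these records. For integers $s_v$, indexed by the non-root vertices of $W$, consider the following linear system in $y\in\mathbb R^W$:

$$\begin{aligned}
&\bar u_v\le y_v\le(1+1/M)\bar u_v &&(v\in W),\\
&(s_v-M)\,y_{p(v)}\le2^{-\ell}\kappa_v\,y_v\le(s_v-M+1)\,y_{p(v)} &&(v\in W \text{ not the root}),\\
&y_k\le\textstyle\sum_j\hat a_{ej}y_j.
\end{aligned}\tag{7}$$

Given the records, Primal knows the nonnegative integers $\xi_v=\alpha_v^\ell+t_v+M$, and Dual knows $\zeta_v=\beta_v^\ell+M$.

**Lemma 3.1.** (i) *Suppose that Dual's announcements are true and $e$ is available for Dual's input. Then (7) is feasible for $s=\zeta$.*

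(ii) *Suppose that $Q(j)\le Q(k)$ for every tail $j$ of $e$, and that $k$ is not the barrier. Suppose also that Primal's announcements are true and $e=e(k)$. Then (7) is infeasible for $s=\xi$.*

*In each part the other player's announcements need only be legal.*

**Proof.** (i) Take $y=u$ and use (2) and (5).

(ii) Suppose that $y$ is feasible, and put $\rho_v=y_v/w_v$. For a non-root $v\in W$ with parent $p$,

$$2^{-\ell}\lambda_v(\rho_v-\rho_p)=\Big(\frac{y_p}{\bar u_p}\cdot\frac{\bar w_v}{w_v}\Big)\cdot2^{-\ell}\kappa_v\Big(\frac{y_v}{y_p}-\frac{w_v}{w_p}\Big).$$

The first factor on the right is within $1/M$ of $1$. By (5) and (7), the remaining factor is within $1$ of $t_v$. Since $|t_v|\le M/2$, the left side is within $2$ of $t_v$.

Put $V_i=\sum_{v\in\Gamma(i)}t_v/\lambda_v$. Apply Lemma 2.2(ii) with $f=2^{-\ell}\rho$ and $\delta=2$, and then use (3). This gives

$$(LV)_k\ge2^{-\ell-4R-1}-12D.$$

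At level $\ell_0$ the right side is positive, and $Q=V$. At a higher level $Q=V+H$, and $(LH)_k>12D$ by Lemma 2.3. In both cases $(LQ)_k>0$. This is impossible when no tail is higher than $k$. □

Binary digits are numbered from $0$, starting with the least significant.

**Lemma 3.2.** *Let $\alpha,\beta$ be nonnegative integers. Put $t=\langle\beta-\alpha\rangle$, $\xi=\alpha+t+M$ and $\zeta=\beta+M$. Then $\xi$ and $\zeta$ agree in all digits below $\mu$. If they differ in digit $i$ and agree in digit $i-1$, then $d=i+1-\mu$ is positive and*

$$\big|\big\langle\lfloor\beta/2^d\rfloor-\lfloor\alpha/2^d\rfloor\big\rangle\big|>G.$$

**Proof.** We have $\xi\equiv\zeta\pmod M$. This gives the first claim, and it gives $d\ge1$.

Let $r$ be the distance from $\zeta-\xi$ to $2^{i+1}\mathbb Z$. The assumptions on digits $i$ and $i-1$ give $r>2^{i-1}$. Since $r$ is a multiple of $M$, also $r\ge M\ge2|t|$. Hence $\beta-\alpha=\zeta-\xi+t$ is at distance at least $r/2>2^{i-2}$ from $2^{i+1}\mathbb Z$.

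Dividing by $2^d$ shows that $(\beta-\alpha)/2^d$ is at distance more than $M/8$ from $M\mathbb Z$. Taking the two floors changes this number by less than $1$. Finally, $M/8-1\ge M/16>G$. □

## 4. Eliminating gain

A *base position* retains a level $\ell$ and the record of a current vertex $k$. If $\ell>\ell_0$, it also retains a barrier $o$ and its record, and we require $Q(k)>Q(o)$. In particular, the current vertex is never the barrier.

**Climbing Game.**

*Step 1. Start.* Set $\ell=\ell_0$ and $k=g$. The players announce the record of $g$.

*Step 2. Examine a hyperarc.* This step begins at a base position. Primal announces $e=e(k)$, which must have head $k$. If $e$ is switched by $z_i$, Dual announces the value of $z_i$. If that value is $0$, the position is terminal with label $z_i$. Otherwise the players announce the records of the tails of $e$.

*Step 3. Climb.* If some tail $j$ has $Q(j)>Q(k)$, take the first such $j$. Retain only the level, the record of $j$, and the barrier with its record. Make $j$ the current vertex and go to Step 2.

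*Step 4. Find a differing digit.* Otherwise let $C$ be a Boolean circuit of fan-in two that decides the feasibility of (7) from the digits of $s$, for $0\le s_v<2^{\ell_1-\ell}+2M$. Add Primal's announcement $C(\xi)=0$ and Dual's announcement $C(\zeta)=1$.

While the gate at which the players disagree is not an input, each announces the values of its predecessors. These values must be consistent with that player's value for the gate. The players then disagree at some predecessor. They retain its two values and forget the other gate values. This ends with a vertex $v$ and a digit $i$ at which the announced digits of $\xi_v$ and $\zeta_v$ differ.

*Step 5. Raise the level.* The following check is made on entering this step and after each announcement in it. The position is a Primal dead end if no integer in $[0,2^{\ell_1-\ell})$, taken as $\alpha_v^\ell$, satisfies Primal's retained announcements about it. Otherwise it is a Dual dead end if the same is true of $\beta_v^\ell$.

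The players announce digit $i-1$ of $\xi_v$ and $\zeta_v$. While these also differ, they forget digit $i$, decrease $i$ by one, and repeat. When they agree, put $d=i+1-\mu$. The players announce the residues modulo $M$ of

$$\alpha_v^{\ell+d}=\lfloor\alpha_v^\ell/2^d\rfloor\qquad\text{and}\qquad\beta_v^{\ell+d}=\lfloor\beta_v^\ell/2^d\rfloor.$$

Let $t'$ be the resulting reading.

*Step 6. Restart.* Set $\ell\leftarrow\ell+d$. Retain only $v$, $p(v)$, $\lambda_v$, $\bar w_v$, $\bar u_{p(v)}$ and the two new residues. If $t'>0$, take $k=v$ and $o=p(v)$. Otherwise take $k=p(v)$ and $o=v$. The players complete the records of $k$ and $o$, using the corrections for this barrier. Go to Step 2.

**Theorem 4.1.** *Given a switched Leontief substitution system with rational data of encoding length $S$, one can construct in time $S^{O(\log S)}$ a Horn system that computes the same function. In particular, that function has a monotone circuit of size $S^{O(\log S)}$.*

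**Proof.** By Lemmas 1.1 and 1.2, it suffices to show that the Climbing Game is a game for $F$ and can be listed in the stated time.

*The moves are valid.* Announcements and forgetting satisfy the conditions of Section 1. A record contains every item on which its announcements depend, and so does the list retained in Step 6.

At a terminal position Primal has named an available hyperarc switched by $z_i$, and Dual has announced $z_i=0$. The two announcements added in Step 4 do not shrink $X_\omega$ or $Y_\omega$, by the two parts of Lemma 3.1. Adding them is therefore a valid move with one successor. Each dead end in Step 5 has an empty set on the appropriate side.

*Steps 3 and 6 lead to base positions.* In Step 3 the height of the current vertex increases, so it stays above that of the barrier.

At a position of Step 5 that is not a dead end, there are integers $\alpha,\beta\in[0,2^{\ell_1-\ell})$ that satisfy the respective announcements. Apply Lemma 3.2 to them. The scan never passes below digit $\mu$, and at its end $d\ge1$ and $|t'|>G$. Moreover $\ell+d<\ell_1$, since otherwise both quotients would be zero.

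In Step 6, formula (6) gives

$$Q(v)-Q(p(v))=(t'+\gamma_v)/\lambda_v.$$

Because $|\gamma_v|\le G<|t'|$, this difference has the sign of $t'$. Hence $Q(k)>Q(o)$.

*The digraph is acyclic.* The pair $(\ell,Q(k))$ is determined by a base position. It increases lexicographically from each base position to the next: Step 3 raises $Q(k)$ at a fixed level, and Step 6 raises the level. Between base positions the steps run in order. Their two loops descend through the gates of $C$ and through the digits.

*Size and time.* A position holds at most five records, namely those of the barrier, the current vertex and three tails. It also holds a step number, a level, a hyperarc, and a bounded number of gate indices, digit indices and residues.

Linear feasibility is decidable in polynomial time (Khachian, 1979). Hence $C$ has polynomial size and can be constructed from the position in polynomial time. A position is thus described by $O(\log^2S)$ bits, and there are $S^{O(\log S)}$ positions and arcs.

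Legality of an announcement is a polynomial-time check. The dead-end test concerns one integer, two residues and at most two digits. It is an integer program in a bounded number of variables, and so is decidable in polynomial time (Lenstra, 1983). The sets $X_\omega$ and $Y_\omega$ never have to be computed. The digraph can therefore be listed in time $S^{O(\log S)}$. □

## 5. Applications

### 5.1. Optimal values and Markov decision processes

**Corollary 5.1.** *Let a switched system be given together with rational costs $c$ and a rational threshold $\theta$, of total encoding length $S$. Suppose that the dual constraints $yA\le c$, taken over all hyperarcs, are feasible. Then one can construct in time $S^{O(\log S)}$ a Horn system that is feasible for $z$ exactly when (1) has a solution with $cx\le\theta$.*

**Proof.** Find a dual feasible $y$ of polynomial encoding length. Replace $c$ by $c-yA\ge0$ and $\theta$ by $\theta-yb$. If now $\theta<0$, the function is identically zero.

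Otherwise, each feasible input has an optimal value of polynomial encoding length. So for a suitable polynomially bounded integer $r$, the condition $cx\le\theta$ may be replaced by $cx<\theta'$, where $\theta'=\theta+2^{-r}$.

Add a new vertex, and make it a tail of every hyperarc $e$ with weight $c_e/\theta'$. Give it one permanent inbound hyperarc with tail weights $b$, and let the only demand be a unit demand at this vertex. Write $\tau$ for the flow on the new hyperarc. By Lemma 1.1(i), the new system is feasible exactly when

$$Ax\ge\tau b,\qquad \tau-cx/\theta'\ge1$$

has a nonnegative solution on the available hyperarcs.

By scaling, this is equivalent to the solvability of $Ax\ge b$, $cx<\theta'$. Since $c\ge0$, Lemma 1.1(i) allows us to require $Ax=b$. Now apply Theorem 4.1. □

A discounted Markov decision process gives such a problem. Its vertices are the states, its hyperarcs are the actions, $b$ is the initial distribution, and $c$ is the negated reward. Before scaling, every column sums to one minus the discount factor. A sufficiently negative constant vector is therefore dual feasible.

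So for rational data, whether the available actions achieve a given expected reward is decided by a monotone circuit of quasi-polynomial size. The discount factor enters the bound only through its number of digits.

### 5.2. One circuit for all numerical data

The weights themselves can be inputs.

**Corollary 5.2.** *Consider systems with $m$ vertices and $r$ hyperarcs into each vertex, whose tail weights and nonnegative demands have $L$ binary digits on each side of the point. One monotone circuit, constructible in time $(2mrL)^{O(\log(2mrL))}$, decides feasibility for all of them. Its inputs are the availability bits and the negated digits of the data.*

**Proof.** Turn the demands into tail weights as in Lemma 1.1. For each hyperarc $e$, vertex $j$ and digit position $i$, introduce a vertex $(e,j,i)$. Let the tails of $e$ be all the vertices $(e,j,i)$, with unit weights.

Give $(e,j,i)$ two inbound hyperarcs. One is permanent and has tail $j$ with weight $2^i$. The other is tailless and is available when digit $i$ of $a_{ej}$ is zero. In the inequality form of the system it is never worse to use the second when it is available. One unit of flow on $e$ then consumes exactly $a_{ej}$ units at $j$. Apply Theorem 4.1 to this fixed system. □

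A special case is the classical test of whether an input-output matrix is productive, that is, has spectral radius below one. Forward chaining carries out this test exactly, on a knowledge base of quasi-polynomial size that depends only on the dimension and the word length.

### 5.3. What Leontief substitution cannot express

Cavalar, Göös, Riazanov, Sofronova and Sokolov (2025) proved the following. Monotone circuits that decide whether a subgraph of $K_{n,n}$ has a perfect matching must have size $2^{n^{\Omega(1)}}$.

**Corollary 5.3.** *Let the variables $z_i$ indicate the edges of a subgraph of $K_{n,n}$. A switched rational Leontief substitution system that is feasible exactly when the subgraph has a perfect matching has encoding length $2^{n^{\Omega(1)}}$. The same bound holds for a threshold problem satisfying the hypotheses of Corollary 5.1.*

**Proof.** By Theorem 4.1 or Corollary 5.1, $S^{O(\log S)}\ge2^{n^\sigma}$ for some constant $\sigma>0$ and all large $n$. Hence $\log S=\Omega(n^{\sigma/2})$. □

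If negative demands are allowed, the usual assignment network does the job with $n^2$ switched arcs, and that network is gainfree. So the two hypotheses of Jeroslow et al. play very different roles for switched rational systems. Dropping $b\ge0$ can shorten a description exponentially. Dropping gainfreeness shortens it at most quasi-polynomially.

## 6. Conclusion

Switched rational Leontief substitution systems and acyclic Horn systems compute the same functions in quasi-polynomial size. The link between flows and inference that was found for gainfree systems thus extends to all rational Leontief substitution systems. Sufficiently strong lower bounds for monotone circuits now apply to them, and to discounted Markov decision processes.

The theorem does not give a faster way to solve a single linear program, and it does not give an extended formulation that is linear in $z$. We also leave two questions open.

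1. Does polynomial size suffice? The extra logarithm in our exponent comes only from the depth of the tree in Lemma 2.2.
2. Can the size be bounded quasi-polynomially in the numbers of vertices and hyperarcs alone, whatever the lengths of the tail weights?
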